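# The Sample Overhead of Empirical Integral Probability Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral probability boundary (IPB) converts the expectation of a function under $Q$ into a bound on its expectation under $P$. Kulynych and Asoodeh estimate IPBs by optimizing over the empirical distributions. We determine how many samples any other estimator can save. Suppose that $dP/dQ\le B$. For every convex family of bounded functions, if some estimator attains error $\varepsilon$ with $n\ge B/\varepsilon^2$ samples, then the empirical IPB attains error $O(\varepsilon)$ with $\tilde O(n\min\{B,1/\varepsilon\})$ samples. We construct families for which this overhead is necessary. When $B\ge1/\varepsilon$, the worst-case overhead is exactly of order $\varepsilon^{-1}\log n$. In terms of $n$ alone, the empirical IPB needs $\tilde\Theta(n^{4/3})$ samples in the worst case. Finally, the IPB of non-negative linear functions in dimension $d$ has sample complexity $\tilde\Theta(B\min\{B,\sqrt d\}/\varepsilon^2)$, so the factor $B$ in the existing error bound is optimal up to logarithms.

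## 1 Introduction

Audits of machine learning systems often transfer a measurement from one distribution to another. For a family $\mathcal F$ of functions $\mathcal X\to[0,1]$, the best such transfer is the *tight IPB* of Kulynych and Asoodeh (2026):
$$g(\alpha)\triangleq\sup\{\mathbb E_P[f] \mid f\in\mathcal F,\ \mathbb E_Q[f]\le\alpha\}.$$
It refines the integral probability metric (IPM), which records only the largest gap between the two expectations.

In practice, $g$ must be estimated. We work in the setting of their Theorem 4.3: the family $\mathcal F$ is convex and contains $0$, and $dP/dQ\le B$. We take $B\ge2$ and assume that suprema over $\mathcal F$ are measurable. Given the empirical distributions $\hat P,\hat Q$ of $N$ samples each, their Algorithm 2 returns the *empirical IPB*:
$$\hat g(\alpha)\triangleq\min_{0\le\lambda\le B}[\hat h(\lambda)+\lambda\alpha],\qquad \hat h(\lambda)\triangleq\sup_{f\in\mathcal F}\big[\mathbb E_{\hat P}[f]-\lambda\,\mathbb E_{\hat Q}[f]\big].$$
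Here we give the algorithm an exact oracle and the whole interval as its grid, so only statistical error remains. Their bound on this error, in terms of Rademacher complexities, has order
$$\mathfrak R_N(P,\mathcal F)+B\,\mathfrak R_N(Q,\mathcal F)+B/\sqrt N. \tag{1}$$

There are two ways to improve on this. One could sharpen the analysis, for instance its dependence on $B$. One could also replace the algorithm, which overfits and thus overestimates the boundary. To compare algorithms on a given family, we use two risks.

**Definition 1.1.** Let $A_N$ be the supremum of $\mathbb E\|\hat g-g\|_\infty$ over all pairs with $dP/dQ\le B$. Let $M_n$ be the infimum of the same worst-case error over all randomized estimators that use $n$ samples from each distribution.

Throughout, $c$ and $C$ are positive universal constants that can change between occurrences. Our contributions are as follows:

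1. We prove a lower bound on $M_n$ in terms of $A_N$ that holds for every family. At accuracy $\varepsilon$, no estimator saves more than a factor of order $\min\{\varepsilon^{-1}\log n,\ B\log^7n\}$ in samples (Theorem 4.1).
2. We construct families on which another estimator saves a factor of order $\min\{B,1/\varepsilon\}\log n$ (Theorem 4.2). Together, these results identify the exponent $4/3$ (Corollary 4.3).
3. We find the minimax rate, up to logarithms, for the linear family that Kulynych and Asoodeh use for certification. In high dimension, it matches (1) (Theorem 5.1).

## 2 Properties of the Lagrangian

**Convexity.** For a finite signed measure $\nu$, let $H(\nu)\triangleq\sup_{f\in\mathcal F}\int f\,d\nu$. This functional is convex, positively homogeneous, and $1$-Lipschitz in the total variation norm. Writing $|U|$ for total mass, we have $0\le H(U-V)\le|U|$ for non-negative measures $U,V$.

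The *Lagrangian* $h(\lambda)\triangleq H(P-\lambda Q)$ is convex, non-increasing and $1$-Lipschitz, with values in $[0,1]$. Hence $0\le h(t\lambda)-h(\lambda)\le1-t$ for $t\in[0,1]$. It follows that for all $a,a',\lambda\ge0$,
$$|H(aP-\lambda a'Q)-h(\lambda)|\le|a-1|+|a'-1|. \tag{2}$$

**Duality.** By definition, $h(\lambda)=\sup_\alpha[g(\alpha)-\lambda\alpha]$. If $dP/dQ\le B$, then also $g(\alpha)=\min_{0\le\lambda\le B}[h(\lambda)+\lambda\alpha]$ (Kulynych and Asoodeh, 2026, Appendix A.3). Neither transformation increases uniform errors. We take uniform norms of Lagrangians over $[0,B]$. Then
$$\sup_{\lambda\le B}[\hat h(\lambda)-h(\lambda)]\le\|\hat g-g\|_\infty\le\|\hat h-h\|_\infty. \tag{3}$$
The first inequality uses only that $\hat g(\mathbb E_{\hat Q}[f])\ge\mathbb E_{\hat P}[f]$ for all $f\in\mathcal F$, so it holds for any grid.

**Removing the constraint on the pair.** The assumption $dP/dQ\le B$ matters only through the range of $\lambda$.

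**Proposition 2.1.** *Suppose that an $n$-sample estimator of $g$ has worst-case error $\delta$. Then there is an estimator $\tilde h:[0,B]\to[0,1]$, using $2n$ samples from each distribution, with $\mathbb E\|\tilde h-h\|_\infty\le3\delta$ for all pairs $(P,Q)$.*

*Proof.* Let $Q'=P/B+(1-1/B)Q$. Then $dP/dQ'\le B$, and we can simulate $n$ independent samples from each of $P$ and $Q'$. For $\lambda\le B$,
$$P-\lambda Q=\frac{B-1+\lambda}{B-1}\Big(P-\frac{\lambda B}{B-1+\lambda}\,Q'\Big),$$
and the prefactor is at most $3$. Estimate the Lagrangian of $(P,Q')$ by duality, rescale, and clip to $[0,1]$. ∎

**The cost of one indicator.** We will assume $n\ge B/\varepsilon^2$. This is necessary, up to a constant, as soon as some $f\in\mathcal F$ has $f(x_0)=0$ and $f(x_1)=1$. Indeed, for $P=\delta_{x_1}$ and $Q=q\delta_{x_1}+(1-q)\delta_{x_0}$, we have $g(\alpha)=\min\{1,\alpha/q\}$. Le Cam's two-point bound, applied to $Bq=1$ and $Bq=1+c\min\{1,\sqrt{B/n}\}$, gives $M_n\ge c\min\{1,\sqrt{B/n}\}$.

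For upper bounds, we use the following inequality, valid for $p,a,a'\ge0$ and $\lambda\in[0,B]$:
$$|(p-\lambda a)_+-(p-\lambda a')_+|\le|a-a'|\min\{B,p/a\}. \tag{4}$$
It holds because the left side is at most $\lambda|a-a'|$ and is largest at $\lambda=p/\max\{a,a'\}$. We read $p/0$ as $\infty$.

## 3 Toy Example: Counting Distinct Records

We first show how the empirical IPB can be beaten. Let $\mathcal X=\{\star\}\cup\mathbb N$. Fix $m>0$, $\kappa\in(0,1]$, and a smooth, concave, non-decreasing $\psi$ with $\psi(0)=0$, $\psi'(0)=1$ and $\psi''(0)<0$. For a distribution $w$ on $\mathcal X$, define a concave functional and its tangent:
$$\Phi(w)\triangleq\frac1m\sum_x\psi(mw(x)),\qquad \phi_w(x)\triangleq\psi'(mw(x))+\Phi(w)-\sum_yw(y)\psi'(mw(y)).$$
As $z\psi'(z)\le\psi(z)\le z$, we have $0\le\Phi\le1$ and $0\le\phi_w\le2$. By concavity, $\min_w\mathbb E_Q[\phi_w]=\Phi(Q)$.

Let $\mathcal F$ be the convex hull of $0$ and all functions $\frac12(\mathbb 1_{\{\star\}}+\frac\kappa B\phi_w)$. With $p=P(\star)$ and $q=Q(\star)$, every pair satisfies
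$$0\le h(\lambda)-\tfrac12\big(p-\lambda q-\lambda\kappa\Phi(Q)/B\big)_+\le\kappa/B. \tag{5}$$

**A direct estimator.** Substitute into (5) the empirical frequencies for $p$ and $q$, and any estimator $\tilde\Phi$ for $\Phi(Q)$. By (4), the error from $q$ is at most $\sqrt{q/n}\min\{B,1/q\}\le\sqrt{B/n}$ in expectation. Therefore,
$$M_n\le\kappa/B+2\sqrt{B/n}+\kappa\sup_Q\mathbb E|\tilde\Phi-\Phi(Q)|. \tag{6}$$

**The empirical IPB.** Take $P=\delta_\star$. Let $Q$ put mass $1/B$ on $\star$ and spread the rest uniformly over $k$ points. Applying (5) to both $(P,Q)$ and $(\hat P,\hat Q)$ at $\lambda=B/2$, and using (3), we get
$$A_N\ge\tfrac\kappa4\big(\Phi(Q)-\mathbb E\Phi(\hat Q)\big)-\kappa/B.$$
The point $\star$ contributes a non-negative amount to this difference, by Jensen's inequality. The other points contribute $1-1/B$ to $\Phi(Q)$ in the limit $k\to\infty$. They contribute at most $(1-1/B)\psi(z)/z$ to $\mathbb E\Phi(\hat Q)$, where $z=m/N$, because every empirical atom has mass at least $1/N$. Thus, for a constant $c_\psi>0$,
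$$A_N\ge c_\psi\,\kappa\min\{1,m/N\}-\kappa/B. \tag{7}$$

Now take $\psi(z)=1-e^{-z}$, $\kappa=1$, $n=B^3$ and $m=n/2$. The number of distinct records among $\mathrm{Poi}(m)$ draws from $Q$ has mean $m\Phi(Q)$ and variance at most $m$. Counting them gives error $O(1/B)$ with $B^3$ samples. By (7), the empirical IPB has constant error at this sample size when $B$ is large, and it needs order $B^4$ samples to catch up.

## 4 Limits of Algorithms for IPBs

**A lower bound for every family.** Our main result says that the toy example is nearly the worst case.

**Theorem 4.1.** *Let $\varepsilon\in(0,1/2]$ and $n\ge B/\varepsilon^2$. If $M_n\le\varepsilon$, then:*

*(i) $A_N\le C\big(\varepsilon+\frac{n\log N}{N}\big)$ for all $N\ge2$;*

*(ii) $A_N\le C\varepsilon$ for all $N\ge Bn\log^7n$.*

*In particular, $A_N\le C\varepsilon$ whenever $N\ge n\min\{\varepsilon^{-1}\log n,\ B\log^7n\}$.*

Part (i) can be read as the minimax lower bound
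$$M_n\ge cA_N-\frac{n\log N}N-\sqrt{B/n}.$$
Any pair on which the empirical IPB fails thus yields a lower bound for all estimators. At constant accuracy, the empirical IPB is within a logarithmic factor of the optimal sample size, regardless of $\mathcal F$ and $B$.

The proof compares pairs that an $n$-sample estimator cannot distinguish. We first reweight the empirical distributions at random, which by convexity can only raise the expected Lagrangian. With suitable weights, the result looks like $(P,Q)$ with a fraction $O(n\log N/N)$ of its mass moved to a few atoms. Moving this mass raises the Lagrangian by at most the same fraction, which gives (i).

For (ii), we add equal masses to both sides of $P-\lambda Q$ at those atoms. This leaves the Lagrangian unchanged but hides the atoms in sampling noise. We can then replace them repeatedly by fewer, larger atoms, until their expected total mass is negligible. Appendix A contains the full proofs.

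**A matching construction.** A better choice of $\psi$ in Section 3 gains a logarithm.

**Theorem 4.2.** *For all $B\ge2$, $\varepsilon\in(0,1/2]$ and $n\ge B/\varepsilon^2$, there is a family with $M_n\le C\varepsilon$ such that, for all $N$,*
$$A_N\ge c\min\{1,B\varepsilon\}\min\Big\{1,\frac{n\log n}N\Big\}-\varepsilon.$$

Once $\min\{B,1/\varepsilon\}$ is large, the empirical IPB therefore needs $\Omega(n\min\{B,1/\varepsilon\}\log n)$ samples to reach any fixed multiple of $\varepsilon$. For $B\ge1/\varepsilon$, this matches Theorem 4.1 up to a constant.

**Corollary 4.3.** *Let $n\ge8$. For every family and every $B\ge2$,*
$$A_N\le C\big(M_n+\sqrt{B/n}\big)\quad\text{whenever } N\ge n^{4/3}\log^3n.$$
*Conversely, for $B=n^{1/3}$, some family has $M_n+\sqrt{B/n}\le Cn^{-1/3}$ and $A_N\ge c\min\{1,n\log n/N\}-n^{-1/3}$. Hence the exponent $4/3$ cannot be lowered.*

*Proof.* Put $\varepsilon=M_n+\sqrt{B/n}$. As $A_N\le1$, we may assume $\varepsilon\le1/2$. The minimum in Theorem 4.1 is at most $(\varepsilon^{-1}\log n)^{2/3}(B\log^7n)^{1/3}\le n^{1/3}\log^3n$. For the converse, apply Theorem 4.2 with $\varepsilon=n^{-1/3}$. ∎

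## 5 Application: Bounded Linear Functions

Kulynych and Asoodeh (2026, Appendix C.3) certify synthetic data using the family
$$\mathcal F=\{x\mapsto w\cdot x\mid w\ge0,\ \|w\|_2\le1\}$$
on non-negative unit vectors in $\mathbb R^d$. Its Lagrangian is $h(\lambda)=\|(\mu_P-\lambda\mu_Q)_+\|_2$, where $\mu_P,\mu_Q$ are the means. Its Rademacher complexity is at most $1/\sqrt N$, so its IPM can be estimated from $O(1/\varepsilon^2)$ samples in any dimension. The cost of its IPB does depend on the dimension.

**Theorem 5.1.** *Let $d\ge2$ and $s\triangleq\min\{B,\sqrt d\}$. For all $n$,*
$$\frac{c}{\log^2(2s)}\min\Big\{1,\sqrt{\frac{Bs}n}\Big\}\le M_n\le A_n\le2\sqrt{\frac{Bs}n}.$$

For $d\ge B^2$, no estimator improves on (1) by more than a factor $O(\log^2B)$ once $n\ge B^2$. In fixed dimension, the factor $B$ improves to $\sqrt B$. We prove the upper bound here and the lower bound in Appendix A.5.

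*Proof of the upper bound.* Replacing $\mu_P$ by its empirical version costs at most $1/\sqrt n$. Write $p_j,q_j$ for the coordinates of $\mu_P,\mu_Q$, and let $v_j=\mathbb E_Q[x_j^2]$. Then $v_j\le q_j$, $\sum_jv_j=1$ and $\sum_jp_j\le\sqrt d$. By (4), replacing $\mu_Q$ gives an expected squared uniform error of at most
$$\sum_{j:q_j>0}\frac{v_j}n\min\{B^2,Bp_j/q_j\}\le\frac{Bs}n.$$
The claim follows from (3). ∎

## 6 Related Work

Earlier quantitative lower bounds concern particular families. On finite alphabets, Valiant and Valiant (2011) and Jiao et al. (2018) show that the empirical total variation distance can be beaten by a logarithmic factor in samples, and by no more. Liu and Oh (2019) obtain the analogue for the hockeystick divergence, which is the Lagrangian over all bounded functions. Liang (2019) and Niles-Weed and Rigollet (2022) show that plug-in estimators of Hölder IPMs and Wasserstein distances are optimal up to logarithms. Theorem 4.1 covers every convex family, and Theorem 4.2 shows that for IPBs the gap can be polynomial.

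For general families, Aiyer et al. (2026a,b) characterize qualitatively which IPMs can be estimated. Kong and Valiant (2018) estimate the error of the best linear predictor from polynomially fewer samples than learning requires, under assumptions on the covariates. Hajek and Kang (2022) and Shi et al. (2026) study estimation and testing of optimal ROC curves.

We use several known ideas. Moment-matching lower bounds go back to Lepski et al. (1999) and Cai and Low (2011). Chebyshev extrapolation and size-biased priors follow Wu and Yang (2019), and paired perturbations follow Paninski (2008). Comparing a distribution with a random sparse version of itself appears in Niles-Weed and Rigollet (2022). The logarithmic gain in Theorem 4.2 is of the kind found for unseen species by Orlitsky et al. (2016).

## 7 Concluding Remarks

The worst-case sample overhead of the empirical IPB is $\min\{B,1/\varepsilon\}$, up to logarithms. A different estimator can save a polynomial factor only when the likelihood ratio is large and the target error is small.

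**Logarithmic factors.** For $B<1/\varepsilon$, Theorems 4.1 and 4.2 differ by up to $\log^6n$. We have not determined the right power there, or in Theorem 5.1.

**Scope.** The family in Theorem 4.2 is real-valued and tailored to $n$, $B$ and $\varepsilon$. We do not know whether a polynomial gap occurs for a family in common use. All our results are statistical and ignore the cost of the optimization oracle.

## A Omitted Proofs

### A.1 Technical Lemmas

**Lemma A.1 (Extrapolation).** *Let $L\ge1$ be an integer, $\beta\in(0,1]$, and $K=16L^2/\beta$. There are finitely supported measures $\pi,\omega\ge0$ on $[1,K]$, with $|\pi|=1$ and $b\triangleq|\omega|\le\beta$, such that every polynomial $p$ of degree at most $L$ satisfies*
$$\int p\,d\pi=(1-b)\,p(0)+\int p\,d\omega.$$

*Proof.* Interpolate at the $L+1$ extremal points $z_i$ of the Chebyshev polynomial $T_L$, rescaled to $[1,K]$. This gives $p(0)=\sum_i\ell_ip(z_i)$, where the $\ell_i$ sum to $1$ and alternate in sign. Applying the formula to the rescaled $T_L$ yields
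$$\sum_i|\ell_i|=T_L\Big(\frac{K+1}{K-1}\Big)=\cosh\Big(L\log\frac{\sqrt K+1}{\sqrt K-1}\Big)\le\cosh\sqrt\beta\le1+\beta.$$
Take the positive and negative parts of $\sum_i\ell_i\delta_{z_i}$, and divide both by the mass of the positive part. ∎

**Lemma A.2 (Paired counts).** *Let $r,\rho>0$ and $w\ge\max\{\rho,r\rho^2\}$. Let $\zeta$ be a signed measure on $[-\rho,\rho]$, of total variation norm at most $4$, that annihilates polynomials of degree at most $L$. Then the total variation norm of*
$$\int\mathrm{Poi}(r(w+t))\otimes\mathrm{Poi}(r(w-t))\,d\zeta(t)$$
*is at most $C2^{-L}$.*

*Proof.* Let $Z_t$ be the likelihood ratio of the pair of counts at $t$ relative to $t=0$. Then $\mathbb E_0[Z_tZ_{t'}]=\exp(2rtt'/w)$. By Cauchy–Schwarz, the squared norm is at most
$$\sum_{k>L}\frac{(2r/w)^k}{k!}\Big(\int t^kd\zeta\Big)^2\le16\sum_{k>L}\frac{2^k}{k!}\le16e^84^{-L}.\qquad∎$$

We also use two standard facts. First, two Poisson processes with finite intensities can be coupled to agree, except with probability at most the total variation norm of the difference of their intensities. Second, given the number of points of a Poisson process, the points in random order are i.i.d. from the normalized intensity.

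### A.2 Proof of Theorem 4.1(i)

In this subsection and the next, fix $(P,Q)$ with $dP/dQ\le B$, and set
$$L\triangleq\lceil2\log_2N\rceil,\qquad\beta\triangleq6000\,nL/N.$$
We may assume $\beta\le1$. Otherwise (i) is trivial, because $A_N\le1$. In (ii), $\beta>1$ forces $N$ and $n$ to be bounded, so $\varepsilon\ge n^{-1/2}$ is bounded below and the claim is again trivial.

Proposition 2.1 gives an estimator $\tilde h$ with error at most $6\varepsilon$ on all pairs. Suppose we observe independent Poisson processes with intensities $8nU$ and $8nV$. Run $\tilde h$ on $2n$ random points from each, and return $0$ if there are too few. Then
$$\mathbb E\sup_{\lambda\le B}|\tilde h(\lambda)-H(U-\lambda V)|\le C\big(\varepsilon+\big||U|-1\big|+\big||V|-1\big|\big). \tag{8}$$
Indeed, if $|U|,|V|\ge1/2$, there are too few points with probability at most $2/n$, and (2) accounts for normalization. Otherwise, the trivial bound $1+|U|$ suffices.

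For a set $\Lambda\subseteq[0,B]$, define the jointly convex functional
$$\Psi(U,V)\triangleq\sup_{\lambda\in\Lambda}[H(U-\lambda V)-h(\lambda)].$$
Take $\pi,\omega,b,K$ from Lemma A.1. For $\theta\in\{\pi,\omega\}$, let
$$R_\theta\triangleq\sum_i\frac{4z_i}N\delta_{x_i},$$
where $(z_i,x_i)$ is a Poisson process with intensity $\frac N{4z}\theta(dz)P(dx)$. Define $S_\theta$ independently in the same way, with $Q$ in place of $P$. As $\int z\,d\pi=\int z\,d\omega\le K\beta$, we have
$$\mathbb E|R_\theta|=|\theta|,\qquad\operatorname{Var}|R_\theta|=\mathbb E\sum_i(4z_i/N)^2\le64L^2/N, \tag{9}$$
and likewise for $S_\theta$.

**Lemma A.3 (Sparsification).**
$$\mathbb E\Psi(\hat P,\hat Q)\le\mathbb E\Psi\big((1-b)P+R_\omega,\ (1-b)Q+S_\omega\big)+C(\varepsilon+L/\sqrt N).$$

*Proof.* We first compare $(\hat P,\hat Q)$ with $(R_\pi,S_\pi)$. Each of $R_\pi,S_\pi$ has a Poisson number of terms, with mean at most $N/4$. Both therefore have at most $N$ terms, except with probability $2/N$.

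On this event, condition on the weights, and draw the locations without replacement from the two $N$-point samples. Averaging over these draws gives $(|R_\pi|\hat P,|S_\pi|\hat Q)$. Jensen's inequality, (2), (9), and the bounds $\Psi\ge-1$ and $\Psi(\hat P,\hat Q)\le1$ now give
$$\mathbb E\Psi(\hat P,\hat Q)\le\mathbb E\Psi(R_\pi,S_\pi)+CL/\sqrt N.$$

Next, we compare Poisson samples with random intensities $8nR_\pi$ and $8n((1-b)P+R_\omega)$. Group the sampled points by the term that produced them, treating the points from $(1-b)P$ as singletons. Put
$$\gamma=32n/N,\qquad u_j(z)=e^{-\gamma z}(\gamma z)^{j-1}/j!.$$
The groups of size $j\ge1$ form independent Poisson processes, with locations distributed as $P$. Their rates in the two cases are
$$8n\int u_j\,d\pi\qquad\text{and}\qquad8n\Big((1-b)u_j(0)+\int u_j\,d\omega\Big).$$
Summed over $j$, the absolute values of the coefficients of $z^k$ in $u_j$ are at most $(2\gamma)^k/k!$. Our choice of $\beta$ ensures $2\gamma K\le L/(2e)$. By Lemma A.1, the rates differ in total by at most
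$$16n\sum_{k>L}\frac{(2\gamma K)^k}{k!}\le16n\,2^{-L}\le\frac1N.$$

The same holds for $Q$. Thus the statistic $\sup_{\lambda\in\Lambda}[\tilde h(\lambda)-h(\lambda)]$, which lies in $[-1,1]$, has the same expectation in both cases up to $C/N$. By (8) and (9), in each case it estimates the corresponding value of $\Psi$ with expected error at most $C(\varepsilon+L/\sqrt N)$. ∎

**Overestimation.** Take $\Lambda=[0,B]$. Then $\Psi\ge0$, because $h(B)=0$. By subadditivity,
$$H\big((1-b)(P-\lambda Q)+R_\omega-\lambda S_\omega\big)\le h(\lambda)+|R_\omega|.$$
Lemma A.3 therefore gives
$$\mathbb E\sup_{\lambda\le B}(\hat h(\lambda)-h(\lambda))_+\le\beta+C(\varepsilon+L/\sqrt N).$$
If $N\le n^2$, then $L/\sqrt N\le\beta$. Otherwise, $L/\sqrt N\le CN^{-1/4}\le C\varepsilon$.

**Underestimation.** Both Lagrangians are $1$-Lipschitz. At a cost of $2B/N$, we can restrict $\lambda$ to the $N+1$ multiples of $B/N$ in $[0,B]$. For each such $\lambda$, choose $f\in\mathcal F$ with
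$$\mathbb E_P[f]-\lambda\mathbb E_Q[f]\ge\max\{0,h(\lambda)-1/N\}.$$
Then $\lambda\mathbb E_Q[f]\le1$. For independent $x\sim P$ and $y\sim Q$, the variable $f(x)-\lambda f(y)$ thus has range and variance at most $B+1$. Its empirical mean is at most $\hat h(\lambda)$. Bernstein's inequality and a union bound give
$$\mathbb E\sup_{\lambda\le B}(h(\lambda)-\hat h(\lambda))_+\le C\Big(\sqrt{\frac{B\log N}N}+\frac{B\log N}N\Big)\le C\varepsilon,$$
where we used $N\ge n\log N$ and $B/n\le\varepsilon^2$. Adding the two bounds and applying (3) proves (i). ∎

### A.3 Proof of Theorem 4.1(ii)

As $B\le n$, the assumption on $N$ implies $BnL^7/N\le C$. In particular, $BL/\sqrt N\le C\varepsilon$.

Changing one sample changes $\hat h(\lambda)$ by at most $B/N$. McDiarmid's inequality on the grid above gives $\mathbb E\|\hat h-\mathbb E\hat h\|_\infty\le C\varepsilon$. Since $\mathbb E\hat h\ge h$, it remains to show that $\mathbb E\hat h(\lambda)-h(\lambda)\le C\varepsilon$ for each fixed $\lambda\le B$. Write $\nu=P-\lambda Q$.

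Call a finite measure $\Gamma$ on triples $(a,x,x')\in(0,\infty)\times\mathcal X^2$ *symmetric* if it is invariant under swapping $x$ and $x'$. For a Poisson process with such an intensity, define
$$G(\Gamma)\triangleq\mathbb E\,H\Big(\nu+\sum_ia_i(\delta_{x_i}-\delta_{x_i'})\Big)-H(\nu),\qquad I_k(\Gamma)\triangleq\int a^kd\Gamma.$$
We have $G(\Gamma)\le I_1(\Gamma)$. By convexity, adding a symmetric measure to $\Gamma$ cannot decrease $G$. Put
$$\Xi(\Gamma)\triangleq L^{3/2}I_1(\Gamma)+\frac{nL^3}{1+\lambda}I_2(\Gamma).$$

**Lemma A.4 (Merging).** *For every symmetric $\Gamma$ with $I_0(\Gamma)\le N$, there is a symmetric $\Gamma'$ such that*
$$I_0(\Gamma')\le I_0(\Gamma),\qquad I_1(\Gamma')\le\tfrac34I_1(\Gamma),\qquad I_2(\Gamma')\le\frac{I_2(\Gamma)}{1-1/L},$$
*and $G(\Gamma)\le G(\Gamma')+C\varepsilon(1+\Xi(\Gamma))^2$.*

*Proof.* **Construction.** Apply Lemma A.1 with $1/L\le1/3$ in place of $\beta$, obtaining $\pi',\omega',b'$ and $K'=16L^3$. For a measure $\theta$ on $[1,K']$, let $\bar\theta$ be the image of
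$$\frac{\theta(dz)}{(1-b')(1+3z)}\qquad\text{under}\qquad z\mapsto s=\sqrt{1+3z}\in[2,2\sqrt{K'}].$$
Set $\mu_0=\delta_1+\bar\omega'$. Let $\mu_1$ be $\bar\pi'$ plus an atom at $0$, chosen so that $|\mu_1|=|\mu_0|\le2$. This is possible because $|\bar\pi'|\le3/8$. Applying Lemma A.1 to $(1+3z)^{k-1}$ shows that $\mu_0$ and $\mu_1$ have equal moments of order $2k$, for $1\le k\le L+1$.

For $e\in\{0,1\}$, let $\Gamma^e$ be the image of $\Gamma\otimes\mu_e$ under $(a,x,x',s)\mapsto(sa,x,x')$, with zero weights discarded. Then $\Gamma^0\ge\Gamma$, so $G(\Gamma)\le G(\Gamma^0)$. We take $\Gamma'=\Gamma^1$. The three moment bounds follow from
$$|\bar\pi'|\le1,\qquad\int s\,d\bar\pi'\le\tfrac34,\qquad\int s^2d\bar\pi'=\frac1{1-b'}.$$
It remains to compare $G(\Gamma^0)$ with $G(\Gamma^1)$.

**An estimation problem.** Under hypothesis $e$, draw a Poisson process $(a_i,x_i,x_i',s_i)$ with intensity $\Gamma\otimes\mu_e$. Let $t_i=\pm s_ia_i$, with independent fair signs. Set
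$$r=\frac{4n}{1+\lambda}\ge1,\qquad\rho_i=2\sqrt{K'}a_i,\qquad w_i=\rho_i+r\rho_i^2,$$
and define the non-negative measures
$$U=P+Q+\sum_iw_i(\delta_{x_i}+\delta_{x_i'}),\qquad V=(1+\lambda)Q+\sum_i\big[(w_i-t_i)\delta_{x_i}+(w_i+t_i)\delta_{x_i'}\big].$$
The target $Y=H(U-V)$ has mean $G(\Gamma^e)+H(\nu)$ and satisfies $0\le Y\le1+\sum_i|t_i|$. Writing $\Xi=\Xi(\Gamma)$, the moment formulas for Poisson sums give
$$\mathbb E|U|\le C(1+\Xi),\qquad\mathbb EY^2\le C(1+\Xi)^2.$$

An observer who knows $P$ and $Q$ sees each triple $(a_i,x_i,x_i')$, together with two Poisson counts of means $r(w_i\mp t_i)$. The observer then knows $U$ and $|V|$, and can simulate a Poisson process with intensity $rV$. We have $r|V|\ge4n$ and $|V|/|U|\le B$. Run $\tilde h$ on samples from $U/|U|$ and $V/|V|$, returning $0$ if there are too few. The estimate $\tilde Y=|U|\,\tilde h(|V|/|U|)$ satisfies
$$\mathbb E|\tilde Y-Y|\le(6\varepsilon+1/n)\,\mathbb E|U|\le C\varepsilon(1+\Xi).$$

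**Indistinguishability.** The observations form a marked Poisson process. For each triple, the two measures governing $t$ have equal mass, equal even moments up to order $2L+2$, and zero odd moments. By Lemma A.2, the two intensities differ in norm by at most $CN2^{-L}\le C\varepsilon^2$.

Hence the two expectations of $\min\{\tilde Y,1/\varepsilon\}$ differ by at most $C\varepsilon$. Truncating $Y$ at $1/\varepsilon$ changes its mean by at most $\varepsilon\,\mathbb EY^2$, and truncating both variables does not increase $|\tilde Y-Y|$. Therefore $|G(\Gamma^0)-G(\Gamma^1)|\le C\varepsilon(1+\Xi)^2$. ∎

**Bounding the bias.** Apply Lemma A.3 with $\Lambda=\{\lambda\}$. In its right side, replace $bP$ by $|R_\omega|P$ and $bQ$ by $|S_\omega|Q$. By (9), this costs at most $CBL/\sqrt N\le C\varepsilon$. Thus,
$$\mathbb E\hat h(\lambda)\le\mathbb E\,H\big(\nu+(R_\omega-|R_\omega|P)-\lambda(S_\omega-|S_\omega|Q)\big)+C\varepsilon.$$
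By Jensen's inequality, the right side can only grow if we replace each term $\delta_{x_i}-P$ by $\delta_{x_i}-\delta_{x_i'}$, with an independent $x_i'\sim P$, and do the same for $Q$. This gives $\mathbb E\hat h(\lambda)-h(\lambda)\le G(\Gamma)+C\varepsilon$ for a symmetric $\Gamma$ with
$$I_0(\Gamma)\le N,\qquad I_1(\Gamma)\le(1+\lambda)\beta,\qquad I_2(\Gamma)\le64(1+\lambda)^2L^2/N.$$

Obtain $\Gamma_0$ from $\Gamma$ by multiplying every weight $a$ by $L$. Convexity gives $G(\Gamma)\le G(\Gamma_0)/L$. Now apply Lemma A.4 a total of $L$ times, producing $\Gamma_1,\dots,\Gamma_L$. The second moment grows by a factor of at most $(1-1/L)^{-L}\le4$, so $\Xi(\Gamma_j)\le CBnL^7/N\le C$ at every step. At the end,
$$G(\Gamma_L)\le I_1(\Gamma_L)\le C(3/4)^L\le C/\sqrt N\le C\varepsilon.$$
Hence $G(\Gamma_0)\le CL\varepsilon$ and $G(\Gamma)\le C\varepsilon$, which proves (ii).

For the last assertion of the theorem, note that $1/\varepsilon\le\sqrt n$. Thus $N\ge\varepsilon^{-1}n\log n$ implies $n\log N/N\le2\varepsilon$, and (i) applies. ∎

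### A.4 Proof of Theorem 4.2

Use the family of Section 3 with
$$\kappa=\min\{1,B\varepsilon\},\qquad r=n/2,\qquad t=\frac{\log n}{48e^2},\qquad m=rt.$$
Define $\psi$ by $\psi(0)=0$ and
$$\psi'(z)=c_0\int_z^\infty\Big(\frac{\sin\sqrt y}{\sqrt y}\Big)^4dy,$$
where $c_0$ makes $\psi'(0)=1$. Then (7) gives the claimed bound on $A_N$. Moreover,
$$\kappa/\varepsilon=\min\{B,1/\varepsilon\}\le(B/\varepsilon^2)^{1/3}\le n^{1/3}.$$
By (6), it suffices to estimate $\Phi(Q)$ with expected error $Cn^{-1/3}$.

**Derivatives.** The function $\psi$ extends to an entire function. For complex $u$,
$$\Big|\frac d{du}\psi'(u^2)\Big|=2c_0|\sin u|\,\Big|\frac{\sin u}u\Big|^3\le2c_0e^{4|\operatorname{Im}u|}.$$
Integrating vertically from the real axis gives $|\psi'(u^2)|\le Ce^{4|\operatorname{Im}u|}$.

Put $F(z)=\psi(tz)/t$, and fix $\mu>0$. On the circle $|z-\mu|=y\sqrt\mu$, the principal square root satisfies $|\operatorname{Im}\sqrt z|\le|\sqrt z-\sqrt\mu|\le y$. Thus $|F'(z)|\le Ce^{4y\sqrt t}$ there. Cauchy's estimate with $y=j/(4\sqrt t)$ yields
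$$|F^{(j+1)}(\mu)|\le C\big(4e\sqrt{t/\mu}\big)^j \tag{10}$$
for $j\ge1$. The case $j=0$ holds because $0\le\psi'\le1$.

**The estimator.** For $X\sim\mathrm{Poi}(\mu)$, the statistic $\tilde F(X)=\sum_jF^{(j)}(0)\binom Xj$ has mean $F(\mu)$. Its variance is
$$\operatorname{Var}\tilde F(X)=\sum_{j\ge1}\frac{\mu^j}{j!}F^{(j)}(\mu)^2.$$
This identity follows by comparing coefficients in $\mathbb E[(1+a)^X(1+a')^X]=e^{\mu(a+a'+aa')}$. All sums converge absolutely, as $F$ has exponential type. By (10), the variance is at most $C\mu e^{16e^2t}=C\mu n^{1/3}$.

Draw $\mathrm{Poi}(r)$ samples from $Q$, and let $X_x$ count the occurrences of $x$. These counts are independent. Hence $\tilde\Phi=\frac1r\sum_x\tilde F(X_x)$ has mean $\Phi(Q)$ and variance at most $Cn^{-2/3}$. More than $n$ samples are needed with probability at most $2/n$. Return $0$ in that case, and otherwise clip $\tilde\Phi$ to $[0,1]$. The expected error is at most $Cn^{-1/3}$. ∎

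### A.5 Proof of the Lower Bound in Theorem 5.1

Let $k=\min\{d-1,\lfloor B^2\rfloor\}$, so that $s^2/2\le k\le s^2$. Set
$$q=\frac1{4B\sqrt k},\qquad r=64n,\qquad\rho=\min\{q,\sqrt{q/r}\}.$$
Apply Lemma A.1 with $\beta=1/2$ and $L=\lceil C\log(2k)\rceil$. Draw $z_1,\dots,z_k$ independently, from $\pi$ under one hypothesis and from $(1-b)\delta_0+\omega$ under the other. Put $t_j=\rho(z_j-1)/K\in[-\rho,\rho]$.

Let $u=(e_1+\dots+e_k)/\sqrt k$ and $P=\frac14\delta_u+\frac34\delta_{e_d}$. Let $Q$ put mass $q+t_j$ on $e_j$ for $j\le k$, and the remaining mass on $e_d$. Since $kq\le1/4$, the remaining mass is at least $1/2$. The last coordinate of $\mu_P-B\mu_Q$ is then negative, and its $j$-th coordinate is $-Bt_j$ for $j\le k$. Consequently,
$$h(B)=\Delta\sqrt{\#\{j:z_j=0\}/k},\qquad\Delta\triangleq\frac{B\rho\sqrt k}K\ge\frac{c}{\log^2(2s)}\min\Big\{1,\sqrt{\frac{Bs}n}\Big\}.$$
This value is $0$ under the first hypothesis, and has mean at least $\Delta/2$ under the second.

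We can simulate a Poisson process with intensity $rQ$ from $k$ pairs of counts with means $r(q\pm t_j)$. Assign the first count of pair $j$ to $e_j$. Assign all second counts to $e_d$, along with an independent $\mathrm{Poi}(r(1-2kq))$ count. By Lemma A.2, the two laws of this process are within total variation distance $Ck2^{-L}\le1/8$, if the constant in $L$ is large enough. The process has fewer than $2n$ points with probability at most $1/16$.

Given any estimator of $g$ with worst-case error $\delta$, apply Proposition 2.1 to these samples and clip $\tilde h(B)$ to $[0,\Delta]$. Comparing its expectations under the two hypotheses gives
$$\Delta/2\le2(3\delta+\Delta/16)+\Delta/8.$$
Hence $\delta\ge\Delta/24$. ∎
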